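# Cut and Paste: One Tool Swap Suffices to Distill Length-Generalizing State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** State Space Models (SSMs) with interactive tools can be trained to solve any computable task at every length. The known proof needs demonstrations that print the internal state of an algorithm, so it presumes that the algorithm is known. In practice, demonstrations come from an existing agent whose reasoning is random and often hidden. We ask when such an agent can be distilled efficiently. We first show that, under a standard cryptographic assumption, no efficient method succeeds in general if the tool always answers truthfully. This covers on-policy distillation and reinforcement learning. We then show that one intervention removes the obstacle: replacing the tool's memory, once per run, by that of another logged run. From such runs, *every* stochastic agent with $d$ hidden states can be distilled into an SSM in polynomial time, for any task and tool, without thoughts, logits or observability assumptions. Logs up to a fixed problem size suffice for every test horizon, with sampling cost polynomial and student memory logarithmic in the horizon. For deterministic agents, a single student is accurate at all lengths.

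## 1 Introduction

An SSM produces each token from a memory of fixed size. Malach et al. (2025) showed that this prevents a standalone SSM from solving long-form generation tasks, and that interactive tools lift the restriction. For each computable task, they construct tool-use trajectories from which a simple learner obtains an SSM that is accurate at all lengths.

Those trajectories spell out the state of a Turing machine at every step, so whoever writes them already has the algorithm. The coding experiment in the same paper points to a more consequential setting. There, trajectories are collected from an existing agent whose procedure nobody can write down. Such a teacher samples its actions, and we may see only its tool calls and answers. Can a length-generalizing SSM be extracted from it efficiently?

We first prove that the usual methods cannot do this in general. There are teachers with polynomially many states that no efficient learner can imitate, even if it chooses the inputs, overrides actions and reads logits. The obstacle is that a truthful tool returns the same symbol whenever an unchanged cell is read. This consistency lets a small controller hide a cryptographic computation.

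Our main result is that breaking consistency once is enough. We join the beginning of one log to a segment of another, and measure how likely the teacher is to follow the resulting *splice*. In effect, the teacher's sandbox is swapped in the middle of a run. A list of splices fixed in advance suffices to learn every finite-state stochastic teacher in polynomial time, and also every low-rank teacher whose state is its transcript. The student is itself an SSM, and it extrapolates to problems longer than any on which the teacher was run.

Known results on learning low-rank sequence models do not give this. The teacher has small memory but its tool does not, so the distribution of transcripts typically has exponential rank. One must learn the controller separately, on the exponentially rare observation sequences that the tool produces, without letting sampling errors compound.

### 1.1 Related Work

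**Tool-Use and Length Generalization.** We use the framework of Malach et al. (2025). Zubić et al. (2026) study the expressive power that tools give to finite-precision recurrent models. Papazov and Flammarion (2025) show that action traces with hidden states identify a deterministic agent in the limit, by an enumeration that takes exponential time. They also rule out characteristic sets of polynomial size. Papazov et al. (2026) obtain strong empirical extrapolation from such traces and verify particular extracted controllers. Kopiczko et al. (2026) study distillation with hidden reasoning empirically.

**Learning Automata.** Angluin (1987) learns deterministic automata from adaptive membership and equivalence queries, and Beimel et al. (2000) extend this to weighted automata with exact values. Our prefix-by-suffix table descends from theirs. Learning from examples alone is cryptographically hard (Pitt and Warmuth, 1990; Kearns and Valiant, 1994). Our negative result adapts their repeated-input argument, with the tool enforcing the repetition even against a learner that makes queries.

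**Learning Stochastic Sequence Models.** Spectral methods for hidden Markov models need conditioning assumptions (Hsu et al., 2012). Kakade et al. (2023) introduced learning from conditional samples. Liu and Moitra (2025) showed that such samples suffice for every low-rank distribution on strings of a fixed length, and Golowich et al. (2025) treat low logit rank using logit queries. These are the closest results to ours. They assume low rank for the whole generated sequence, have no environment, and learn a separate representation for each position.

From Liu and Moitra we borrow barycentric spanners and importance-weighted continuations. From Golowich et al. we borrow a determinant potential and the idea of fitting a whole path of coefficients at inference time. To our knowledge, ours is the first polynomial-time guarantee for an arbitrary hidden-state stochastic controller in closed loop with an arbitrary environment.

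## 2 Theory

We define environments, teachers and two kinds of access to a teacher, and then state the results.

**Definitions and Notation.** Let $\Sigma$ be a finite dictionary containing a blank and $\mathrm{EOS}$. A *round* is a pair $\sigma=(o,a)\in\Sigma^2$ of an observation and an action. Observations carry the input and the tool's replies. Actions carry commands and outputs. A side with nothing to say sends a blank, and thoughts are not recorded. A *transcript* $z$ is a string of rounds $z_t=(o_t,a_t)$, with prefixes $z_{\le t}$. The empty transcript is $\emptyset$. Unmarked norms are Euclidean or operator norms.

### 2.1 Tasks and Environments

An *environment* specifies probabilities $e(o\mid z)$ with $\sum_o e(o\mid z)\le1$, the remainder being the probability of stopping. We write $e(z)=\prod_t e(o_t\mid z_{<t})$.

A task is a function $f$ with input distributions $\mathcal D_1,\mathcal D_2,\dots$ of growing complexity. Together with a tool, it defines environments $e_1,e_2,\dots$. The environment $e_n$ draws $x\sim\mathcal D_n$, presents it followed by an end marker, relays the tool's replies, and stops after the action $\mathrm{EOS}$. Our positive results hold for any sequence of environments, and the learner does not need to know them.

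### 2.2 Teachers and Students

A *teacher* has a countable set of hidden states, an initial state $q_0$, and a kernel $K(a,q'\mid q,o)$ giving its action and next state. Let $\pi(z)$ be the probability that it takes the actions of $z$ when fed the observations of $z$, and put $\pi(s\mid p)=\pi(ps)/\pi(p)$.

**Definition 2.1.** A teacher has **dimension** at most $d$ if the matrix $[\pi(ps)]_{p,s}$ has rank at most $d$, and each transcript is compatible with at most $d$ hidden states.

Any teacher with $d$ states has dimension at most $d$. This covers the generalized state space models (GSSMs) of Malach et al., which consist of a finite state set, an update rule and a randomized output rule. Their hidden thoughts are absorbed into $K$, assuming each thought terminates. The definition also covers rank-$d$ teachers whose state is the transcript itself.

A *log* is a complete transcript of the teacher in some $e_n$. We denote its law by $\mu_n$ and assume it has at most $T_n$ rounds, with $T_n$ nondecreasing. A *student* $h$ is a GSSM, and $\mu_n^h$ is the law of its transcript. Its probability of a wrong answer exceeds the teacher's by at most the total variation distance $\mathrm{TV}(\mu_n,\mu_n^h)$.

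### 2.3 Learning Algorithms and Length Generalization

An **honest learner** may sample logs and evaluate $f$. It may also request the teacher's next-action distribution after any input and any sequence of actions, provided the observations are the tool's true replies. This includes behavior cloning, on-policy distillation (Ross et al., 2011) and reinforcement learning with exact rewards.

For a log $z$, indices $0\le i\le t<|z|$ and $a\in\Sigma$, define a *test* of $z$ and its *weight* by
$$s=z_{i+1}\cdots z_t\,(o_{t+1},a),\qquad \nu_s=\pi(z_{\le t})/\pi(z_{\le i}).$$
Thus a test is a segment of the log whose last action is arbitrary.

A **splice learner** samples logs from $\mu_1,\dots,\mu_N$ and then fixes a list of strings $ps$. Here $p$ is a prefix of a log, and $s$ is a test of another log or a single round. It feeds the observations of $ps$ to running copies of the teacher, discarding each copy when its action departs from $ps$. It may duplicate a running copy as an opaque object, as when forking a conversation. It never overrides an action or sees a state or a probability. Apart from the single rounds, each copy experiences an ordinary run whose environment is swapped once.

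No learner can extrapolate a behavior that short problems give it no way to find. To measure when the relevant behaviors have appeared, factor
$$\pi(s\mid p)=\langle\alpha(p),\beta(s)\rangle,\qquad \alpha(p),\beta(s)\in\mathbb R^d,$$
as specified in Appendix A. Let $\mathbf 1_\sigma$ be the basis vector indexed by $\sigma$. A log $z$ has *row vectors* $\mathbf 1_{z_i}\otimes\alpha(z_{<i})$ and *column vectors* $\beta(s)$, for its tests $s$. Collect both in a set $V(z)$ in the direct sum of their spaces, which has dimension $D=d(|\Sigma|^2+1)$.

**Definition 2.2.** The **saturation length** $n_0(\epsilon)$ is the least $N$ such that every subspace $W\subseteq\mathbb R^D$ satisfies
$$\max_{n\le N}\mu_n[V(z)\not\subseteq W]\le\epsilon/D\quad\Longrightarrow\quad\sup_n\mu_n[V(z)\not\subseteq W]\le\epsilon .$$

The saturation length is always finite (Lemma B.1). It plays the role of the length at which the frequent transitions of a Turing machine have appeared in the proof of Malach et al.

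### 2.4 Main Results

**Honest Interaction Cannot Distill Finite-State Agents.** We use the tape tool of Malach et al., which has commands to read, write and move a pointer, with the left end of the tape marked. We assume that there are pseudorandom functions $g:\{0,1\}^k\to\{0,1\}$ computed by fan-in-two circuits of depth $O(\log k)$. This follows, for example, from the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

**Theorem 2.1.** *Under this assumption there is a family of long-form generation tasks, indexed by a random key, each solved exactly by a deterministic teacher with $\mathrm{poly}(k)$ states, with $T_n=\mathrm{poly}(k)+O(n)$ and $n_0(\epsilon)=1$. For every honest learner that runs in time $\mathrm{poly}(k)$ and returns a polynomial-time student, the expected error at any $n\le\mathrm{poly}(k)$ is at least $1/2-k^{-\omega(1)}$.*

**One Swap Distills Every Low-Dimensional Agent.** The following is our main theorem.

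**Theorem 2.2.** *There is a splice learner with the following guarantees, for every teacher of dimension at most $d$, every sequence of environments, and all $N\ge1$ and $\epsilon,\delta\in(0,1)$. Each holds with probability at least $1-\delta$.*

*(a) Using $\tilde O(D/\epsilon)$ logs per length, and time and teacher rounds polynomial in $d,|\Sigma|,N,T_N,1/\epsilon,1/\delta$, it returns a GSSM $h$ with $\mathrm{TV}(\mu_n,\mu_n^h)\le\epsilon$ for all $n\le N$.*

*(b) Suppose $N\ge n_0(\epsilon/5)$, and let $T\ge T_N$ be any horizon. Using $O(D(D+\log(N/\delta))/\epsilon)$ logs from each length $n\le N$, it returns a GSSM $h$ with*
$$\mathrm{TV}(\mu_n,\mu_n^h)\le\epsilon\quad\text{for every $n$ with } T_n\le T .$$
*Its cost is polynomial in the parameters of (a), in $T$, and in a condition number of the logs that does not depend on $T$. As $T$ grows, the state of $h$ takes $O(\log T)$ bits.*

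Part (a) has no conditioning, mixing or observability assumption. With blank observations, a rank-$r$ distribution on $\Sigma^T$ is a teacher of dimension $O(rT)$. The theorem of Liu and Moitra is therefore the case with no environment, here with all queries fixed by the unconditional samples.

In part (b), no copy of the teacher runs for more than $2T_N$ rounds, however large $T$ is. Some growth of the cost with $T$ is unavoidable. Teachers that write $T$ coin flips of bias $1/2$ and $1/2+T^{-1/2}$ are a constant apart in total variation, and distinguishing them takes $\Omega(T)$ flips.

To prove the theorem, we describe each logged prefix by its *fingerprint*, the vector of normalized probabilities that the teacher follows each test from there. A fingerprint need not determine the next one, so the student cannot simply multiply transition matrices. It instead looks for a path of fingerprints whose steps are small combinations of logged steps. The true history supplies one such path, and a duality argument shows that *every* such path makes nearly the correct prediction. The best path solves a least-squares problem, which a Kalman-type recursion updates with a state of fixed dimension.

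**Deterministic Teachers Need No Horizon.** Without sampling noise, we obtain length generalization in the exact sense of Malach et al.

**Theorem 2.3.** *Let the teacher be deterministic with $d$ states, and let $N\ge n_0(\epsilon)$. A splice learner using $O(D(D+\log(N/\delta))/\epsilon)$ logs per length, and time polynomial in their total size and $|\Sigma|$, returns a GSSM with $d$ bits of state. With probability at least $1-\delta$, for every $n$, this student reproduces the teacher's transcript with probability at least $1-\epsilon$.*

In particular, given splices, the universality theorem of Malach et al. survives the deletion of all thoughts from the training data. Also, the tasks of Theorem 2.1 are learned at all lengths, in polynomial time, from splices of logs with $n=1$. All proofs appear in Appendix B.

## 3 Conclusion and Discussion

Bounded memory is what makes a standalone SSM weak, and it is also what makes a tool-using SSM learnable. Everything that the agent carries from one part of a run to the next passes through a small state. A truthful tool conceals this bottleneck, because it carries information across the same cut. Swapping the tool's memory exposes it. Hiding thoughts and logits therefore does not protect a low-dimensional agent from a user who can fork it and supply its tool results.

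The results have limits. The cost is polynomial in the dimension, which can be exponential in the number of memory bits. No efficient learner can handle all teachers with polynomially many bits, since they can evaluate a pseudorandom function internally. We give no general bound on the saturation length or on the condition number in Theorem 2.2(b). Our polynomials are large and we report no experiments. Whether gradient descent on spliced logs achieves similar guarantees remains open.

## Appendix A: More Definitions

**Factorizations.** These are used only in the analysis. In Theorems 2.1 and 2.3, $\alpha(p)$ is the indicator of the state reached after $p$. The entry $\beta(s)_q$ is $1$ if the teacher started at $q$ follows $s$, and $0$ otherwise.

In Theorem 2.2 we use a barycentric spanner (Awerbuch and Kleinberg, 2008). The functions $\pi(\cdot\mid p)$ with $\pi(p)>0$ form a bounded set in a space of dimension at most $d$. Choose a basis $\pi(\cdot\mid p^j)$ among them whose absolute determinant is at least half the supremum. Let $\beta(s)_j=\pi(s\mid p^j)$, and let $\alpha(p)$ be the coordinates of $\pi(\cdot\mid p)$, padding with zeros if necessary. By Cramer's rule, $\alpha(p)\in[-2,2]^d$.

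Let $A_\sigma$ have columns $\pi(\sigma\mid p^j)\alpha(p^j\sigma)$, taken to be zero when the probability is zero. Expanding $\pi(\sigma s\mid p)$ in the basis gives
$$A_\sigma\alpha(p)=\pi(\sigma\mid p)\,\alpha(p\sigma),\qquad \beta(\sigma s)=A_\sigma^\top\beta(s). \tag{1}$$
In particular $\|\alpha(p)\|,\|A_\sigma\alpha(p)\|\le2\sqrt d$ and $\|A_\sigma\|\le2d$.

**The Table.** The learner draws two independent batches, each containing $m$ logs from every $\mu_n$ with $n\le N$. From the first it forms, for each round $\sigma$, the list $P_\sigma$ of prefixes that are followed by $\sigma$. From the second it forms the list $S$ of all tests, and adds every single round with weight $1$. Repetitions are kept. With $L=T_N$, the number $M=3mNL^2|\Sigma|^2$ bounds both $|S|$ and the number of prefixes in a batch.

The fingerprint of $p$ is
$$\varphi(p)=\left(\frac{\pi(ps)}{\pi(p)\,\nu_s}\right)_{s\in S}=G\alpha(p),$$
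where $G$ has rows $\beta(s)/\nu_s$. For $p\in P_\sigma$, let $X_\sigma$ have column $\varphi(p)$, and let $Y_\sigma$ have column
$$\left(\frac{\pi(p\sigma s)}{\pi(p)\,\nu_s}\right)_{s\in S}=GA_\sigma\alpha(p).$$
For $w\in\mathbb R^S$, we write $w(\sigma)$ for the coordinate of the added single round $\sigma$.

**Measuring the Table.** We use a particle filter (Gordon et al., 1993) with $B$ copies of the teacher. Define measures $\gamma_z$ on hidden states, with total mass $|\gamma_z|$, starting from a unit mass $\gamma_\emptyset$ at $q_0$. Given $\gamma_z\ne0$ and $o$, draw $B$ independent copies from $\gamma_z/|\gamma_z|$ and feed $o$ to each. Then $\gamma_{z(o,a)}$ puts mass $|\gamma_z|/B$ on each copy that replied $a$. Extensions of a zero measure are zero.

Set $\hat\pi(z)=|\gamma_z|$. This defines $\hat\pi$ on all transcripts, independently of the logs, and the learner computes only the values it needs. Substituting $\hat\pi$ for $\pi$ in the table, including in the weights, gives $\hat X_\sigma,\hat Y_\sigma,\hat\varphi(\emptyset)$. The learner aborts if a denominator is zero.

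**The Student.** For a parameter $\lambda>0$, define the positive definite quadratic form
$$E_\sigma(w,w')=\min_c\ \lambda^2\|c\|^2+\|\hat X_\sigma c-w\|^2+\|\hat Y_\sigma c-w'\|^2 .$$
The student maintains a quadratic function $J_t$ on $\mathbb R^S$, with minimizer $\hat w_t$:
$$J_0(w)=\lambda^2+\|w-\hat\varphi(\emptyset)\|^2,$$
$$r_t=\hat w_{t-1}(z_t),\qquad J_t(w')=\min_w\ J_{t-1}(w)+E_{z_t}(w,r_tw'). \tag{2}$$
After $t$ rounds, it answers an observation $o$ by $a$ with probability proportional to $\max\{\hat w_t(o,a),0\}$.

It stores only the minimizer and the Hessian, rounded to a fixed number of bits after every step. It emits $\mathrm{EOS}$ if a number overflows or an operation is undefined. The update rule does not depend on $t$, so the student is a GSSM.

## Appendix B: Proofs

### B.1 Proof of Theorem 2.1

Let $\mathcal D_n$ be uniform on strings $uy$ with $u\in\{0,1\}^k$ and $y\in\{0,1\}^n$, and let $f(uy)=g(u)\,y$. Covering a fixed fraction of the output distribution takes $\Omega(2^n)$ strings, and the number needed is monotone in $n$. So this is a long-form generation task.

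By Barrington (1989), a fan-in-two circuit of depth $\Delta$ is computed by a width-five branching program of length at most $4^\Delta$. Pad the program for $g$ to a length $\ell=\mathrm{poly}(k)$ that does not depend on the key.

The teacher waits in a single state, replying with blanks, until the input ends. It then makes $\ell$ sweeps over the first $k$ cells, reading all of them and treating non-bits as zero. During sweep $j$ it applies instruction $j$ to a hidden five-valued register. It outputs $g(u)$, copies the rest of the tape by a move–read–output cycle, emits $\mathrm{EOS}$, and replies with blanks thereafter. If an action is overridden during the computation, it rewinds and starts again. It has $\mathrm{poly}(k)$ states.

*Hardness.* The only action that depends on the key is the output $g(u)$. When the tool is truthful, $u$ is the content of the first $k$ cells at the latest start, which the learner's query determines. Hence every log and every honest query can be simulated with an oracle for $g$.

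A distinguisher can therefore run the learner, run the student on a fresh input $uy$, and compare the first output with the oracle's value at $u$. For a truly random function they agree with probability at most $1/2+\mathrm{poly}(k)2^{-k}$. By pseudorandomness, the same bound holds for $g$ up to $k^{-\omega(1)}$.

*Saturation.* Write $V(u,y)$ for the vectors of the log on input $uy$. We claim that
$$V(u,y)\subseteq V(u,0)\cup V(u,1)\cup\{0\}.$$
Every pair of a state and a round occurs in one of the two short logs, which handles the row vectors.

For column vectors, note that outputting a bit always leads to the same state. If a test contains an output before its last round, its vector is therefore zero or equals that of its prefix through the first output. Any remaining test lies within one copying cycle, or ends no later than the output $g(u)$. Tests of the first kind occur in a short log. A test of the second kind depends on $y$ only through rounds that present the input. Only the waiting and halted states reply with blanks, and neither reacts to input bits. So its vector also occurs in a short log.

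It follows that $\mu_n[V\not\subseteq W]\le2\mu_1[V\not\subseteq W]$ for every $n$ and $W$. As $D\ge2$, we get $n_0(\epsilon)=1$. ∎

### B.2 Coverage

**Lemma B.1.** *The saturation length is finite.*

*Proof.* Fix $n$, and call a subspace $W'$ heavy if $\mu_n[V\not\subseteq W']\le\epsilon/D$. Start from $\mathbb R^D$, and intersect with a heavy subspace whenever this lowers the dimension. After at most $D$ steps we reach a subspace $W_n$ that lies in every heavy subspace. By a union bound, $\mu_n[V\not\subseteq W_n]\le\epsilon$.

The chain $W_1+\dots+W_N$ stabilizes at some $N$. A subspace that is heavy for all $n\le N$ contains this sum, and hence contains every $W_n$. ∎

**Lemma B.2.** *Let "$z$ is covered by a list of logs" be a relation preserved by enlarging the list. Suppose that any sequence in which no log is covered by its predecessors has length at most $H$. If $m\ge(2H+8\ln(1/\delta))/\epsilon$, then with probability at least $1-\delta$, a list of $m$ independent logs from $\mu$ leaves $\mu$-mass at most $\epsilon$ uncovered.*

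*Proof.* Let $I_j=1$ if log $j$ is not covered by its predecessors, or if they leave mass at most $\epsilon$ uncovered. Then $\Pr[I_j=1\mid\text{past}]\ge\epsilon$. If the final uncovered mass exceeds $\epsilon$, the second alternative never occurred, so $\sum_jI_j\le H\le m\epsilon/2$. By the Chernoff bound this has probability at most $e^{-m\epsilon/8}\le\delta$. ∎

Let $W$ be spanned by the row vectors of the first batch and the column vectors of the second. Apply Lemma B.2 to each batch and each $n\le N$, with coverage meaning membership in the span, $H=D$, and accuracy $\epsilon/(2D)$. By Definition 2.2, if $N\ge n_0(\epsilon)$, then $m=O(D(D+\log(N/\delta))/\epsilon)$ ensures, with probability at least $1-\delta$,
$$\mu_n[V(z)\not\subseteq W]\le\epsilon\quad\text{for all }n. \tag{3}$$

### B.3 Proof of Theorem 2.3

We treat the deterministic case first, since it shows the duality argument without error terms.

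Here $B=1$ measures the table exactly, and $\varphi(p)_s=\pi(ps)$ for logged $p$. A fingerprint depends only on the teacher's state, so there are at most $d$ of them. Draw an edge labeled $\sigma$ from $\varphi(p)$ to $\varphi(p\sigma)$ for each $p\in P_\sigma$. In place of (2), the student stores the set of fingerprints reachable from $\varphi(\emptyset)$ along the transcript, which takes $d$ bits. It answers $o$ by picking any stored $w$ and the action $a$ with $w(o,a)=1$.

By (3), it suffices to show that the student reproduces every log $z$ with $V(z)\subseteq W$. Every pair of a state and a round in $z$ has been logged, so the stored set is never empty. Moreover, each column vector of $z$ is a combination of logged ones. Hence, for logged $p,p'$ and every test $s$ of $z$,
$$\varphi(p)=\varphi(p')\quad\Longrightarrow\quad\pi(ps)=\pi(p's).$$

Fix $t<|z|$ and $a$, and put $s_i=z_{i+1}\cdots z_t(o_{t+1},a)$. The case $t=0$ is immediate. For $t\ge1$, any stored $w$ has witnesses $p_i\in P_{z_i}$ with $\varphi(p_1)=\varphi(\emptyset)$, $\varphi(p_{i+1})=\varphi(p_iz_i)$ and $w=\varphi(p_tz_t)$. Therefore
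$$\pi(s_0)=\pi(p_1s_0)=\pi(p_1z_1s_1)=\pi(p_2s_1)=\dots=\pi(p_tz_ts_t)=w(o_{t+1},a).$$
The left side is $1$ exactly when $a$ is the teacher's next action. ∎

### B.4 Proof of Theorem 2.2

In part (a), set $T=T_N$. Let $C\ge1$ be specified in Step 2, and put
$$\theta=\frac{\epsilon}{5T|\Sigma|},\qquad R=\frac{5dT^2}{\epsilon},\qquad R'=\frac{4dT^2mN}{\delta},$$
$$\kappa=\frac{\epsilon\theta}{10T},\qquad\lambda=\frac{\kappa\theta}{100C^2T},\qquad\rho=\frac{\lambda}{4dR'\sqrt M}.$$

We first bound the normalized tests. Fix $i\le t$ and a coordinate $j$, and condition on $z_{\le i}$. Count a term as zero if the log is too short. In the expectation of $\sum_a\beta(s)_j/\nu_s$, the weight $\nu_s$ cancels the teacher's probability of the segment. What remains is at most $\sum_se_n(s\mid z_{\le i})\,\pi(s\mid p^j)\le1$, summed over strings of $t-i+1$ rounds. Hence, whenever $T_n\le T$,
$$\mathbb E_{z\sim\mu_n}\sum_{s\text{ test of }z}\|\beta(s)/\nu_s\|\le dT^2. \tag{4}$$

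#### Step 1: The table can be measured

**Lemma B.3.** *For every environment $e$ and every $k$,*
$$\sum_{|z|=k}e(z)\,\mathbb E|\hat\pi(z)-\pi(z)|\le k\sqrt{d|\Sigma|/B}.$$

*Proof.* Let $K_{(o,a)}(q,q')=K(a,q'\mid q,o)$ and $\bar\gamma_z=\gamma_\emptyset K_{z_1}\cdots K_{z_{|z|}}$. By induction $\mathbb E\gamma_z=\bar\gamma_z$, which has mass $\pi(z)$. Since $\sum_aK_{(o,a)}$ is stochastic,
$$\sum_a\|\gamma_{z(o,a)}-\bar\gamma_{z(o,a)}\|_1\le\|\gamma_z-\bar\gamma_z\|_1+\sum_a\|\gamma_{z(o,a)}-\gamma_zK_{(o,a)}\|_1 .$$
The last sum is $|\gamma_z|$ times the $\ell_1$ error of an empirical distribution of $B$ samples on at most $d|\Sigma|$ outcomes. Its expectation is at most $\pi(z)\sqrt{d|\Sigma|/B}$.

Multiply by $e(z)e(o\mid z)$, and sum over $o$ and over $z$ of a given length. Since $\sum_ze(z)\pi(z)\le1$, each round adds at most $\sqrt{d|\Sigma|/B}$ to the weighted expected $\ell_1$ error. ∎

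**Lemma B.4.** *For some $B=\mathrm{poly}(d,M,R',1/\lambda,1/\delta)$, with probability at least $1-\delta/2$, all rows of $G$ have norm at most $R'$, and $\hat X_\sigma,\hat Y_\sigma,\hat\varphi(\emptyset)$ are all within $\lambda$ of their true values in norm.*

*Proof.* By (4) and Markov's inequality, the bound on $G$ fails with probability at most $\delta/4$.

Let $\tau=2L\sqrt{d|\Sigma|/B}$. Fix a choice of logs and cut points, again counting terms as zero when a log is too short. A log begins with $u$ with probability $e_n(u)\pi(u)$. So Lemma B.3 gives $\mathbb E|\hat\pi(u)/\pi(u)-1|\le\tau$ for a logged prefix $u$ of either batch.

Now let $u$ come from the first batch. Let $s$ be a test of a log $z'\sim\mu_{n'}$ in the second batch, and condition on the prefix $z'_{\le i}$ preceding $s$. Let $e$ follow $e_n$ for $|u|$ rounds, and then follow $e_{n'}$ as though the transcript so far were $z'_{\le i}$. The pair $(u,s)$, apart from its free last action, occurs with probability $e(us)\pi(u)\nu_s$. Lemma B.3 therefore gives
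$$\mathbb E\,\frac{|\hat\pi(us)-\pi(us)|}{\pi(u)\,\nu_s}\le\tau .$$
The added single rounds are handled in the same way, with a fixed last observation.

There are at most $3M^2$ such errors. With probability at least $1-\delta/4$, all are at most $\xi=12M^2\tau/\delta$.

Each table entry is $\pi(us)/(\pi(p)\nu_s)$ with $u\in\{p,p\sigma\}$, and is at most $2\sqrt dR'$. Its numerator is estimated to within $\xi\pi(p)\nu_s$. The three logged probabilities forming its denominator have relative error at most $\xi$. For $\xi\le1/2$, the error of an entry is thus $O(\xi\sqrt dR')$, and the error in norm is at most $M$ times larger. A polynomial $B$ makes this at most $\lambda$. ∎

#### Step 2: Most logs are good

Say that $v$ is *covered* by the columns of a matrix $U$ if $\|Uc-v\|\le\rho$ for some $\|c\|\le C$. Call a log $z$ *good* if:

1. $\pi(z_i\mid z_{<i})\ge\theta$ for every $i$;
2. $\|\beta(s)/\nu_s\|\le R$ for every test $s$ of $z$;
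3. each $\alpha(z_{<i})$ is covered by $\{\alpha(p):p\in P_{z_i}\}$, and each $\beta(s)/\nu_s$ is covered by the rows of $G$.

Condition 1 fails with probability at most $T|\Sigma|\theta=\epsilon/5$. By (4), condition 2 fails with probability at most $\epsilon/5$. We show that, with probability at least $1-\delta/2$ over the batches, the logs satisfying condition 2 but not condition 3 have mass at most $2\epsilon/5$ under each relevant $\mu_n$.

*Part (a).* Take $C=1$. If $v^\top(\rho^2I+UU^\top)^{-1}v\le1$, then $v=Uc+\rho c'$ with $\|c\|^2+\|c'\|^2\le1$, so $v$ is covered. Appending an uncovered vector to $U$ therefore at least doubles $\det(\rho^2I+UU^\top)$. A sequence of $H$ vectors in $\mathbb R^D$ of norm at most $R$, none covered by its predecessors, must satisfy
$$2^H\le\left(1+\frac{HR^2}{D\rho^2}\right)^D,\qquad\text{so}\qquad H=O(D\log(R/\rho)).$$

Apply Lemma B.2, for each $n\le N$, to the row vectors and separately to the normalized tests of norm at most $R$. Use accuracy $\epsilon/5$ and failure probability $\delta/(4N)$. Restricting a covered row vector to its block gives the first half of condition 3. Since $R/\rho$ is polynomial in $m$ and the other parameters, $m=\tilde O(D/\epsilon)$ suffices.

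*Part (b).* Apply (3) with $\epsilon/5$ and $\delta/4$. Consider the matrix of logged row vectors and the matrix $G$. Their joint law does not depend on $T$. So there is $\varsigma\in(0,1]$, independent of $T$, that bounds their nonzero singular values from below with probability at least $1-\delta/4$. The condition number in the theorem is $1/\varsigma$.

Take $C=R/\varsigma$. Every vector of norm at most $R$ in the corresponding span is then covered, with zero residual.

In both parts, good logs have mass at least $1-4\epsilon/5$.

#### Step 3: Every low-energy path predicts correctly

Assume the events of Steps 1 and 2, and fix a good log $z$. Write $\eta_i=\pi(z_i\mid z_{<i})$ and $\chi_i=\prod_{j\le i}(r_j/\eta_j)$, with $\chi_0=1$. Let $J_t$ be the exact function (2), formed with the numbers $r_i$ that the student actually uses. Thus $J_t(w)$ is the least value of
$$J_0(w_0)+\sum_{i=1}^tE_{z_i}(w_{i-1},r_iw_i) \tag{5}$$
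over paths ending at $w_t=w$.

**Lemma B.5.** *Let $t<|z|$, and suppose $\chi_0,\dots,\chi_t\in[1/2,2]$. Then*
$$J_t\big(\varphi(z_{\le t})/\chi_t\big)\le36C^2\lambda^2T,$$
*and for every $w$ and $a$,*
$$\big|\chi_t\,w(o_{t+1},a)-\pi\big((o_{t+1},a)\mid z_{\le t}\big)\big|\le\frac{8C}{\theta}\sqrt{T\,J_t(w)} .$$

*Proof.* For the first claim, take $w_i=\varphi(z_{\le i})/\chi_i$. By (1),
$$(w_{i-1},r_iw_i)=\frac1{\chi_{i-1}}\big(G\alpha(z_{<i}),\,GA_{z_i}\alpha(z_{<i})\big).$$
Evaluate $E_{z_i}$ on the pair in parentheses, using the coefficients $c$ that cover $\alpha(z_{<i})$. With the exact matrices, both residuals are at most $2d\sqrt MR'\rho\le\lambda$. Measurement adds at most $C\lambda$ to each. The energy of this pair is thus at most $C^2\lambda^2+2(2C\lambda)^2=9C^2\lambda^2$. Dividing by $\chi_{i-1}^2\ge1/4$ and adding $J_0(w_0)\le2\lambda^2$ proves the claim.

For the second claim, let $w_0,\dots,w_t=w$ attain (5). Put $s_i=z_{i+1}\cdots z_t(o_{t+1},a)$ and $v_i=\beta(s_i)/\nu_{s_i}$. By (1),
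$$v_{i-1}=A_{z_i}^\top v_i/\eta_i,\qquad\langle\alpha(\emptyset),v_0\rangle=\pi\big((o_{t+1},a)\mid z_{\le t}\big). \tag{6}$$
Since $z$ is good, there are $b_i$ with $\|b_i\|\le C$ and $\|G^\top b_i-v_i\|\le\rho$. For $b_t$ we take the basis vector of the single round $(o_{t+1},a)$. Define $\Phi_i=\chi_i\langle b_i,w_i\rangle$, so that $\Phi_t=\chi_t\,w(o_{t+1},a)$.

At the start of the path,
$$|\Phi_0-\langle\alpha(\emptyset),v_0\rangle|\le C\|w_0-\hat\varphi(\emptyset)\|+C\lambda+2\sqrt d\rho\le3C\sqrt{J_0(w_0)} .$$

For step $i$, write $\sigma=z_i$, $b=b_{i-1}$ and $b'=b_i/\eta_i$. Both vectors have norm at most $C/\theta$. By (6), for $p\in P_\sigma$,
$$(Y_\sigma^\top b'-X_\sigma^\top b)_p=\frac{\langle A_\sigma\alpha(p),\,G^\top b_i-v_i\rangle}{\eta_i}-\langle\alpha(p),\,G^\top b_{i-1}-v_{i-1}\rangle .$$
This is at most $4\sqrt d\rho/\theta$ in absolute value. Including the measurement error,
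$$\|\hat Y_\sigma^\top b'-\hat X_\sigma^\top b\|\le\frac{4\sqrt{dM}\rho}{\theta}+\frac{2C\lambda}\theta\le\frac{3C\lambda}{\theta}.$$
Let $c$ attain $E_\sigma(w_{i-1},r_iw_i)$. Then
$$\frac{\Phi_i-\Phi_{i-1}}{\chi_{i-1}}=\langle b',r_iw_i-\hat Y_\sigma c\rangle-\langle b,w_{i-1}-\hat X_\sigma c\rangle+\langle\hat Y_\sigma^\top b'-\hat X_\sigma^\top b,c\rangle .$$
By Cauchy–Schwarz and $\chi_{i-1}\le2$,
$$|\Phi_i-\Phi_{i-1}|\le\frac{2\sqrt{11}\,C}{\theta}\sqrt{E_\sigma(w_{i-1},r_iw_i)} .$$
Add the $t+1\le T$ bounds, and apply Cauchy–Schwarz to the terms of (5). ∎

#### Step 4: Rounding and induction

Under the hypothesis of Lemma B.5, we claim that the rounded student satisfies
$$J_t(\hat w_t)\le4\min_wJ_t(w). \tag{7}$$

The eigenvalues of $E_\sigma$ lie between $\lambda^2/(\lambda^2+\|\hat X_\sigma\|^2+\|\hat Y_\sigma\|^2)$ and $1$. Also $r_i=\eta_i\chi_i/\chi_{i-1}\in[\theta/4,4]$. So after each update, the Hessian and its inverse have polynomially bounded norm, whatever the previous positive definite Hessian was.

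In the analysis, keep the additive constant that the student discards. The exact functions are at least $\lambda^2$ everywhere, and inductively the rounded ones are at least $\lambda^2/2$. Rounding the minimizer and Hessian to inverse-polynomial accuracy therefore changes the function pointwise by a factor between $2^{-1/T}$ and $2^{1/T}$. The update (2) preserves such multiplicative bounds. After at most $T$ roundings the stored function is within a factor $2$ of $J_t$, which gives (7).

By the Hessian bound and the first claim of Lemma B.5, $\hat w_t$ lies within polynomial distance of $\varphi(z_{\le t})/\chi_t$, whose norm is at most $4\sqrt{dM}R'$. So no overflow occurs with $O(M^2)$ numbers of logarithmic bit length. In part (b), $M$ does not depend on $T$, and the state takes $O(\log T)$ bits.

Combining (7) with Lemma B.5 gives, for every $a$,
$$\big|\chi_t\,\hat w_t(o_{t+1},a)-\pi\big((o_{t+1},a)\mid z_{\le t}\big)\big|\le\frac{96C^2\lambda T}{\theta}\le\kappa . \tag{8}$$
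Taking $a=a_{t+1}$ shows that $\chi_{t+1}=\chi_t\hat w_t(z_{t+1})/\eta_{t+1}$ is within $\kappa/\theta\le1/2$ of $1$. By induction, (8) holds for all $t<|z|$.

The student therefore takes the action $a_{t+1}$ with probability at least
$$\frac{\eta_{t+1}-\kappa}{1+|\Sigma|\kappa}\ge\eta_{t+1}\left(1-\frac{2\kappa}\theta\right)=\eta_{t+1}\left(1-\frac{\epsilon}{5T}\right).$$
The environment contributes the same factor $e_n(z)$ for teacher and student. Hence $\mu_n^h(z)\ge(1-\epsilon/5)\mu_n(z)$ for every good log, and
$$\mathrm{TV}(\mu_n,\mu_n^h)=\sum_z\big(\mu_n(z)-\mu_n^h(z)\big)_+\le\frac{4\epsilon}5+\frac\epsilon5=\epsilon .$$

The events of Steps 1 and 2 hold together with probability at least $1-\delta$. Measuring the table takes $O(M^2LB)$ teacher rounds, and each student update is polynomial-time linear algebra. ∎
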